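# Why Is Positive Data Enough? A Short Proof of the CODA Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the regret guarantee of Fan et al. (2024) for Contextual goal-Oriented Data Augmentation (CODA). The proof stays in the original MDP, and one inequality for least squares on the relabeled data makes the value estimates both pessimistic and accurate. For the same algorithm and assumptions, we obtain explicit constants, square-root dependence on the coverage coefficients, and no dependence on the size of the policy class. The published bound follows, for finite and infinite classes, when the discount factor is treated as a constant and coverage coefficients are taken to be at least one. It holds with an absolute constant when the value class contains a nonzero constant function. An example shows that the published form needs such a convention.

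## 1 Introduction

In a Contextual Goal-Oriented (CGO) problem, an agent receives a context, such as an instruction, and must reach one of the states that satisfy it. Fan et al. [5] ask whether this can be learned offline from reward-free transitions and a separate list of context-goal pairs. Their method, CODA, attaches every observed context to every observed transition. Their main theorem ([5, Theorem 5.4], and [5, Theorem A.11] for infinite classes) bounds the regret of CODA combined with the pessimistic algorithm PSPI [10]. No examples of non-goal states are required.

The original proof uses eleven auxiliary lemmas and propositions. It first relates the problem to an MDP with an extra action. Because the relabeled transitions are dependent, it then proves concentration in three stages: over contexts, over transitions for each context, and over contexts again to control a random variance term. Two further steps are deferred to proofs in [10].

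We prove the theorem with two elementary lemmas and a telescoping sum. Three observations make this possible.

1. **The relabeled dataset is an average of i.i.d. datasets.** A diagonal of the transition-by-context array repeats no sample, so one use of Jensen's inequality replaces the three stages.
2. **One tail bound is enough.** A lower bound on the empirical excess loss shows that the true value function is feasible. The same bound shows that every feasible function has small Bellman error.
3. **The regression targets already lie in the value class.** The concentration argument for the dynamics data therefore involves no policies, goal classifiers or extra action.

## 2 Related Work

**Offline CGO.** The problem, algorithm and assumptions are those of Fan et al. [5], and we know of no other proof of their theorem. Our feasible pair and telescoping inequality are direct versions of their Proposition A.6 and Lemma A.10. We prove both from scratch.

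**Pessimistic offline RL.** The Bellman loss with its minimum subtracted comes from Antos et al. [1]. The scheme of showing that the truth is feasible and then bounding the underestimation for one comparator is due to Xie et al. [10]. Jiang and Xie [7] give a streamlined account of it for i.i.d. transitions, a setting that does not include CODA's relabeled data. Li et al. [9] extend the scheme to learned rewards.

**Statistical tools.** Writing a two-sample U-statistic as an average of independent sums is Hoeffding's device [6, Section 5]; see [4] for U-statistics in risk minimization. Bounding the second moment of the excess squared loss by its mean is classical [2, 8]. Our lemma for the goal data is the Occam argument of [3]. We claim none of these tools as new. Our contribution is the short route through them and the sharper bound it gives.

## 3 Preliminaries

**CGO setup.** Let $\mathcal S,\mathcal A,\mathcal C$ be the state, action and context spaces, and write $x=(s,c)\in\mathcal X=\mathcal S\times\mathcal C$. Action $a$ moves $(s,c)$ to $(s',c)$ with $s'\sim P(\cdot|s,a)$. The goal set is $G\subset\mathcal X$, the reward is $R=\mathbf 1_G$, the initial distribution is $d_0$, and $\gamma\in[0,1)$. All functions are assumed measurable.

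Run a policy $\pi:\mathcal X\to\Delta(\mathcal A)$ and let $T$ be the first time that $x_t\in G$, with $\gamma^\infty=0$. An episode pays $1$ at time $T$ and ends, so
$$Q^\pi(x,a)=\mathbb E_\pi[\gamma^T\mid x_0=x,a_0=a],\qquad V^\pi=Q^\pi(\cdot,\pi),\qquad J(\pi)=V^\pi(d_0).$$
Here $f(x,\pi)=\mathbb E_{a\sim\pi(\cdot|x)}f(x,a)$ and $v(d_0)=\mathbb E_{x\sim d_0}v(x)$. The zero-reward backups are
$$\mathcal Tv(x,a)=\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}v(s',c),\qquad \mathcal T^\pi f=\mathcal T\big(f(\cdot,\pi)\big).$$
We also regard a function $v$ of $x$ as an action-independent function of $(x,a)$. Then $\mathcal T^\pi v=\mathcal Tv$ for every $\pi$.

The occupancy measures before and at the goal are
$$\rho^\pi_{\notin G}=\mathbb E_\pi\sum_{t<T}\gamma^t\,\mathbf 1\{(x_t,a_t)\in\cdot\},\qquad \rho^\pi_{\in G}=\mathbb E_\pi\,\gamma^T\mathbf 1\{x_T\in\cdot\}.$$
Their total masses are $H_\pi:=\mathbb E_\pi\sum_{t<T}\gamma^t\le 1/(1-\gamma)$ and $J(\pi)\le1$. For any measure $\nu$, write $\|h\|_\nu^2=\int h^2\,d\nu$.

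**Offline data.** The learner has two independent i.i.d. samples.

- $D_{\rm dyn}$ consists of $N$ transitions $(s_i,a_i,s_i')\sim\mu_{\rm dyn}$, with $s_i'\sim P(\cdot|s_i,a_i)$.
- $D_{\rm goal}$ consists of $M$ points from a distribution $\mu_{\rm goal}$ on $G$. Their contexts are $c_1,\dots,c_M$.

Put $n=\min(N,M)$, $x_{ij}=(s_i,c_j)$ and $x_{ij}'=(s_i',c_j)$. Let $\bar\mu_{\rm dyn}$ be the common law of the pairs $(x_{ij},a_i)$.

## 4 CODA with PSPI

We restate the algorithm of [5, Appendix A.3]. It uses a policy class $\Pi$, a class $\mathcal F$ of functions $\mathcal X\times\mathcal A\to[0,1]$, a class $\mathcal G$ of functions $\mathcal X\to[0,1]$, and a tolerance $\epsilon$. The loss on the relabeled data is
$$L(h,v)=\frac1{NM}\sum_{i=1}^N\sum_{j=1}^M\big(h(x_{ij},a_i)-\gamma v(x_{ij}')\big)^2 .$$
Given $\pi$, each pair $(f,g)\in\mathcal F\times\mathcal G$ has a *target* $v$ and a *value* $w\le v$:
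$$v(x)=\max\{g(x),f(x,\pi)\},\qquad w(x)=\begin{cases}g(x),&x\in G,\\ f(x,\pi),&x\notin G.\end{cases}$$
The pair is *feasible for $\pi$* if
$$L(f,v)-\inf_{h\in\mathcal F}L(h,v)\le\epsilon\qquad\text{and}\qquad g=1\text{ on }D_{\rm goal}.\tag{1}$$
The algorithm returns
$$\pi^\dagger\in\arg\max_{\pi\in\Pi}\hat J(\pi),\qquad \hat J(\pi)=\inf\{w(d_0):(f,g)\text{ feasible for }\pi\}.$$

The objective $w(d_0)$ is written $\bar f_g(d_0,\bar\pi)$ in [5]. That paper takes $d_0(G)=0$ (see its Lemma A.10), so that the objective equals $f(d_0,\pi)$ and can be computed without knowing $G$. We use this condition only in Corollary 5.5(b).

## 5 Positive Data Suffices

The following assumptions and coefficients are those of [5].

**Assumption 5.1 (Realizability).** $R\in\mathcal G$, and $Q^\pi\in\mathcal F$ for every $\pi\in\Pi$.

**Assumption 5.2 (Completeness).** For all $f\in\mathcal F$, $g\in\mathcal G$ and $\pi\in\Pi$, both $\max\{g,f(\cdot,\pi)\}$ and $\mathcal T^\pi f$ belong to $\mathcal F$.

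**Definition 5.3 (Concentrability).** $\mathfrak C_{\rm dyn}(\pi)$ and $\mathfrak C_{\rm goal}(\pi)$ are any nonnegative numbers such that, for all $f,f'\in\mathcal F$ and $g\in\mathcal G$,
$$\|f-\mathcal T^\pi f'\|^2_{\rho^\pi_{\notin G}}\le\mathfrak C_{\rm dyn}(\pi)\|f-\mathcal T^\pi f'\|^2_{\bar\mu_{\rm dyn}},\qquad \|g-R\|^2_{\rho^\pi_{\in G}}\le\mathfrak C_{\rm goal}(\pi)\|g-R\|^2_{\mu_{\rm goal}}.$$

The smallest choices are the maximal ratios in [5, Definition 5.3]. If no finite choice exists, the bounds below make no claim about $\pi$.

Let $\mathcal N_\infty$ denote the covering number in the supremum norm. Assume that $K_{\mathcal F}=\mathcal N_\infty(\mathcal F,1/n)$ and $K_{\mathcal G}=\mathcal N_\infty(\mathcal G,1/M)$ are finite. For $\delta\in(0,1)$, set
$$\epsilon_{\rm dyn}=\frac{8\log(2K_{\mathcal F}^2/\delta)+10}{n},\qquad \epsilon_{\rm goal}=\frac{\log(2K_{\mathcal G}/\delta)+2}{M}.$$

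**Theorem 5.4.** *Let Assumptions 5.1 and 5.2 hold, and let $\epsilon\ge\epsilon_{\rm dyn}$. With probability at least $1-\delta$, every $\pi\in\Pi$ satisfies*
$$J(\pi)-J(\pi^\dagger)\le 2\sqrt{H_\pi\,\mathfrak C_{\rm dyn}(\pi)\,\epsilon}+\sqrt{J(\pi)\,\mathfrak C_{\rm goal}(\pi)\,\epsilon_{\rm goal}}.\tag{2}$$

To recover the form published in [5], let
$$\square=\log\frac{\mathcal N_\infty(\mathcal F,\frac1{NM})\,\mathcal N_\infty(\mathcal G,\frac1{NM})\,\mathcal N_{\infty,1}(\Pi,\frac1{NM})}{\delta},$$
where $\Pi$ is covered in the metric $\sup_x\|\pi(\cdot|x)-\pi'(\cdot|x)\|_1$. The tolerance in [5] is of order $(\sqrt{\square/N}+\sqrt{\square/M})^2$.

**Corollary 5.5 (Theorems 5.4 and A.11 of [5]).** *Let Assumptions 5.1 and 5.2 hold. Let $\delta\le1/2$ and $\epsilon=c_0(\sqrt{\square/N}+\sqrt{\square/M})^2$ for a fixed constant $c_0\ge31$. With probability at least $1-\delta$, the bound*
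$$J(\pi)-J(\pi^\dagger)\lesssim\mathfrak C_{\rm dyn}(\pi)\left(\sqrt{\frac\square N}+\sqrt{\frac\square M}\right)+\mathfrak C_{\rm goal}(\pi)\sqrt{\frac{\log(K_{\mathcal G}/\delta)}M}\tag{3}$$
*holds for all $\pi\in\Pi$ in each of the following senses.*

*(a) For arbitrary classes, with $\mathfrak C_{\rm dyn}(\pi)$ taken to be at least $1$, it holds with implied constant $O((1-\gamma)^{-1/2})$.*

*(b) If $\mathcal F$ contains a nonzero constant function and $d_0(G)=0$, it holds with an absolute constant.*

*For finite classes, cardinalities may replace the covering numbers throughout.*

**Interpretation.** The classifier $g$ is charged for its error only where the comparator enters $G$. Elsewhere it can only raise the target $v$, which cannot cause underestimation. Overestimation is ruled out because the true value function is feasible. Negative examples are therefore never needed.

**Remark 5.6.** The statement in [5] does not say what $\lesssim$ hides, or how to read the ratio $0/0$ that occurs in its coefficients. Case (a) uses the convention of [9, 10] that coverage constants are at least $1$, which is automatic if $0/0$ is read as $1$. Some convention is necessary. Appendix B shows that (3) can fail at fixed $\gamma$ if $\mathfrak C_{\rm dyn}$ may tend to zero, and that the constant in (a) must depend on $\gamma$. The bound (2) needs no convention.

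## 6 Conclusion

The guarantee for CODA follows from one regression inequality, an Occam bound and a telescoping sum. Like the original result, ours concerns the information-theoretic version of PSPI under exact realizability and completeness. The policy class drops out of the bound because Assumption 5.2 places every target in $\mathcal F$. We make no such claim under ordinary Bellman completeness.

## A Theoretical Analysis

### A.1 Proof of Theorem 5.4

**High-probability events.** We work on the intersection of the following two events, whose probabilities are bounded in Section A.2.

**Lemma A.1.** *With probability at least $1-\delta/2$, for all $h\in\mathcal F$ and all action-independent $v\in\mathcal F$,*
$$\tfrac12\|h-\mathcal Tv\|^2_{\bar\mu_{\rm dyn}}\le L(h,v)-L(\mathcal Tv,v)+\epsilon_{\rm dyn}.\tag{4}$$

**Lemma A.2.** *With probability at least $1-\delta/2$, every $g\in\mathcal G$ that equals $1$ on $D_{\rm goal}$ satisfies $\|1-g\|^2_{\mu_{\rm goal}}\le\epsilon_{\rm goal}$.*

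**Pessimistic estimate.** For $\pi\in\Pi$, let $q=\mathcal TV^\pi=\mathcal T^\pi Q^\pi\in\mathcal F$. Outside $G$ we have $q(\cdot,\pi)=V^\pi$ and $R=0$. On $G$ we have $R=V^\pi=1$. So the pair $(q,R)$ has $v=w=V^\pi$, and this function lies in $\mathcal F$ by Assumption 5.2.

The left side of (4) is nonnegative, so $L(q,V^\pi)-L(h,V^\pi)\le\epsilon$ for every $h\in\mathcal F$. Hence $(q,R)$ is feasible and $\hat J(\pi)\le J(\pi)$. This holds in particular for $\pi^\dagger$, and therefore
$$J(\pi^\dagger)\ge\hat J(\pi^\dagger)\ge\hat J(\pi)\qquad\text{for all }\pi\in\Pi.\tag{5}$$

**Performance bound.** Let $(f,g)$ be any pair feasible for $\pi$, with target $v$ and value $w$. By Assumption 5.2, both $v$ and $\mathcal Tv=\mathcal T^\pi v$ lie in $\mathcal F$. Thus (1) gives $L(f,v)-L(\mathcal Tv,v)\le\epsilon$, and (4) gives
$$\|f-\mathcal T^\pi v\|^2_{\bar\mu_{\rm dyn}}\le4\epsilon.\tag{6}$$

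Along every trajectory of $\pi$, including those with $T=\infty$,
$$\gamma^T-w(x_0)=\sum_{t<T}\gamma^t\big(\gamma w(x_{t+1})-w(x_t)\big)+\gamma^T\big(1-w(x_T)\big).$$
Here $w(x_{t+1})\le v(x_{t+1})$, $w(x_t)=f(x_t,\pi)$ for $t<T$, and $w(x_T)=g(x_T)$. The event $\{t<T\}$ is determined by $x_0,\dots,x_t$. Taking expectations and then using Cauchy–Schwarz,
$$\begin{aligned}
J(\pi)-w(d_0)&\le\int(\mathcal T^\pi v-f)\,d\rho^\pi_{\notin G}+\int(1-g)\,d\rho^\pi_{\in G}\\
&\le\sqrt{H_\pi}\,\|f-\mathcal T^\pi v\|_{\rho^\pi_{\notin G}}+\sqrt{J(\pi)}\,\|1-g\|_{\rho^\pi_{\in G}}\\
&\le2\sqrt{H_\pi\,\mathfrak C_{\rm dyn}(\pi)\,\epsilon}+\sqrt{J(\pi)\,\mathfrak C_{\rm goal}(\pi)\,\epsilon_{\rm goal}}.
\end{aligned}\tag{7}$$
The last line uses Definition 5.3, (6), Lemma A.2, and $R=1$ on $G$. Taking the supremum over feasible pairs gives the same bound for $J(\pi)-\hat J(\pi)$. Together with (5), this proves (2). ∎

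### A.2 Proofs of Lemmas A.1 and A.2

**Proof of Lemma A.1.** First fix any $[0,1]$-valued functions $h(x,a)$ and $v(x)$, and put $\sigma=\|h-\mathcal Tv\|^2_{\bar\mu_{\rm dyn}}$. With $h$ and $\mathcal Tv$ evaluated at $(x_{ij},a_i)$, and with $y=\gamma v(x'_{ij})$, define
$$Z_{ij}=(h-y)^2-(\mathcal Tv-y)^2=(h-\mathcal Tv)(h+\mathcal Tv-2y).$$
The average of the $Z_{ij}$ is $\bar Z=L(h,v)-L(\mathcal Tv,v)$.

Since $\mathbb E[y\mid x_{ij},a_i]=\mathcal Tv$, we have $\mathbb EZ_{ij}=\sigma$. The first expression for $Z_{ij}$ gives $|Z_{ij}|\le1$, and the second gives $\mathbb EZ_{ij}^2\le4\sigma$. As $e^u\le1+u+u^2$ for $|u|\le1$,
$$\mathbb Ee^{-Z_{ij}/8}\le1-\frac\sigma8+\frac{4\sigma}{64}\le e^{-\sigma/16}.$$

Read the first index modulo $N$ and the second modulo $M$. Then
$$n\bar Z=\frac1{NM}\sum_{i,j}\ \sum_{k=1}^nZ_{i+k,\,j+k}.$$
Each inner sum uses $n$ different samples from each dataset, so its terms are independent. Jensen's inequality, applied to the outer average, gives $\mathbb Ee^{-n\bar Z/8}\le e^{-n\sigma/16}$. By Markov's inequality,
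$$\Pr\big(\sigma/2-\bar Z>\tau\big)\le e^{-n\tau/8}.\tag{8}$$

Now take a $1/n$-cover of $\mathcal F$ with $K_{\mathcal F}$ centers, clipped to $[0,1]$, and fix an action $a_\circ$. Apply (8) with $\tau=8\log(2K_{\mathcal F}^2/\delta)/n$ to the $K_{\mathcal F}^2$ pairs $(\tilde h,\tilde f(\cdot,a_\circ))$, where $\tilde h$ and $\tilde f$ are centers. With probability at least $1-\delta/2$, all of them satisfy $\sigma/2-\bar Z\le\tau$.

Every pair $(h,v)$ in the lemma is within $1/n$ of one of these pairs. Passing to that pair moves each of $h$, $\mathcal Tv$ and $y$ by at most $1/n$, and hence moves the squared difference of any two of them by at most $4/n$. So $\sigma/2-\bar Z$ moves by at most $(2+4+4)/n$, which gives (4). ∎

**Proof of Lemma A.2.** Put $\tau=\log(2K_{\mathcal G}/\delta)/M$. For each of the $K_{\mathcal G}$ centers $\tilde g$ of a $1/M$-cover of $\mathcal G$, let $S_{\tilde g}=\{\tilde g<1-1/M\}$. The sample $D_{\rm goal}$ misses a given set of $\mu_{\rm goal}$-measure greater than $\tau$ with probability at most $e^{-M\tau}$. So, with probability at least $1-\delta/2$, every $S_{\tilde g}$ that it misses has measure at most $\tau$.

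Suppose $g=1$ on $D_{\rm goal}$, and let $\tilde g$ be a center within $1/M$ of $g$. Then the sample misses $S_{\tilde g}$, and $1-g\le2/M$ outside $S_{\tilde g}$. Hence $\|1-g\|^2_{\mu_{\rm goal}}\le\mathbb E_{\mu_{\rm goal}}[1-g]\le\tau+2/M$. ∎

### A.3 Proof of Corollary 5.5

Since $\delta\le1/2$, we have $\epsilon_{\rm dyn}\le31\,\square/n\le\epsilon$, so Theorem 5.4 applies. Likewise $\epsilon_{\rm goal}\le5\log(K_{\mathcal G}/\delta)/M\le\epsilon$. These estimates remain valid with cardinalities in place of covering numbers.

If $\mathfrak C_{\rm dyn}\ge1$, then $\sqrt{J(\pi)\mathfrak C_{\rm goal}}\le\mathfrak C_{\rm dyn}+\mathfrak C_{\rm goal}$. The right side of (2) is then at most
$$\Big(1+2\sqrt{H_\pi/\mathfrak C_{\rm dyn}}\Big)\,\mathfrak C_{\rm dyn}\sqrt\epsilon+\mathfrak C_{\rm goal}\sqrt{\epsilon_{\rm goal}}.$$
For (a), use $H_\pi/\mathfrak C_{\rm dyn}\le1/(1-\gamma)$. For (b), take $f=f'$ to be the nonzero constant in Definition 5.3. Then $f-\mathcal T^\pi f'$ is a nonzero constant, so $\mathfrak C_{\rm dyn}\ge H_\pi$. Finally, $H_\pi\ge1$ because $d_0(G)=0$. ∎

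## B Why the Published Form Needs a Convention

This appendix justifies Remark 5.6 and is not used in the proofs above.

**Construction.** Let $\gamma\ge1/2$, $\kappa\in(0,1]$, $\delta=1/4$ and $M=N\ge(1-\gamma)^{-3}$. There is one context, two actions $1,2$, and four states $o,u,z,\bot$. The initial state is $o$ and $G=\{z\}$. Put $p_1=1$ and $p_2=1/2$.

- From $u$, action $a$ stays at $u$ with probability $\gamma$ and moves to $z$ with probability $(1-\gamma)p_a$.
- From $o$, action $a$ stays at $o$ with probability $\gamma$ and moves to $z$ with probability $\kappa(1-\gamma)p_a$.
- All remaining probability, from every state, goes to $\bot$.

Let $\Pi=\{\pi_1,\pi_2\}$, where $\pi_a$ always plays $a$, and let $\mathcal G=\{0,R\}$. Let $\mathcal F$ consist of all $[0,1]$-valued $f$ with $f(o,\cdot)=\kappa f(u,\cdot)$ and $f(\bot,\cdot)=0$. Both $Q^{\pi_a}$ satisfy these constraints, and both operations in Assumption 5.2 preserve them. Let $\mu_{\rm dyn}$ put mass $1/(N(1-\gamma)^2)\le1/2$ on $(u,1)$ and the rest on $(u,2)$.

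The returns and the smallest coefficients are
$$J(\pi_a)=\mathfrak C_{\rm goal}(\pi_a)=\frac{\kappa p_a\gamma}{1+\gamma},\qquad \mathfrak C_{\rm dyn}(\pi_a)=\frac{\kappa^2}{(1-\gamma^2)\,\mu_{\rm dyn}(u,a)}.$$
Take $\epsilon$ as in Corollary 5.5. Since $\mathcal F$ is isometric to $[0,1]^4$, we have $\square=O(\log N)$ and $10/N\le\epsilon=O(\log N/N)$.

**The algorithm picks the worse policy.** For $\pi_1$, take $g=R$ and $f(u,1)=0$, so that the target is $v=R$. Choose $f(u,2)$ by least squares. Suppose that $N_1$ samples start at $(u,1)$ and that $Y$ of them end at $z$. The excess loss in (1) is then $\gamma^2Y^2/(NN_1)$, read as $0$ if $N_1=0$.

Given $N_1$, the count $Y$ is binomial with success probability $1-\gamma$. The mean excess loss is therefore at most $(1+(1-\gamma)^2\,\mathbb EN_1)/N=2/N$. By Markov's inequality, with probability at least $4/5$ this pair is feasible and $\hat J(\pi_1)=0$.

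For $\pi_2$, inequality (7) shows that, with probability at least $3/4$,
$$\hat J(\pi_2)\ge\frac\kappa6-O\left(\frac{\kappa}{1-\gamma}\sqrt{\frac{\log N}N}\right).$$
This is positive for large $N$, because $1/(1-\gamma)\le N^{1/3}$. So with probability greater than $1/2$, the algorithm returns $\pi_2$ and $J(\pi_1)-J(\pi^\dagger)\ge\kappa/6$.

**Comparison with (3).** For $\pi=\pi_1$, the right side of (3) is $O\big((\mathfrak C_{\rm dyn}(\pi_1)+\kappa)\sqrt{\log N/N}\big)$. As $N\to\infty$, this is $o(\kappa)$ in each of the following cases.

1. Take $\gamma=1/2$ and $\kappa=1/N$, so that $\mathfrak C_{\rm dyn}(\pi_1)=\kappa/3$. Thus (3) fails at a fixed discount factor when the coefficient has no lower bound.
2. Take $1-\gamma=N^{-1/3}$ and $\kappa=\sqrt{1+\gamma}\,N^{-1/3}$, so that $\mathfrak C_{\rm dyn}(\pi_1)=1$. Thus the constant in Corollary 5.5(a) cannot be independent of $\gamma$.
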